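# A SHARP CEILING ON INFORMATION SURPLUS IN ADDITIVE MEMORIES, AND FEATURE LEARNING THAT EXCEEDS IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When does training store a fact in the relation between parameter groups instead of in the groups themselves? We consider independent facts, each uniform on $q$ answers, a fixed and known training seed, and parameters observed in Gaussian noise. The surplus of a fact is the information in all groups together minus the sum of the informations in the individual groups. We determine the largest average surplus of an *additive memory*, whose state is a sum of one vector per fact. This class includes linearized networks trained by gradient descent on squared loss. If an affine readout of the noisy state recalls the facts with normalized squared error at most $\varepsilon$, the supremum is exactly $\ln q-(1-\varepsilon)\min\{\ln q,(q-1)/2\}$ nats. With four or more answers, accurate recall therefore leaves almost no surplus, however the parameters are divided. Feature learning can approach the absolute maximum $\ln q$. Consider a network with an untied head whose initial rows are equal, trained by SGD or AdamW with answers used only as targets. Its body is independent of each fact, and its surplus equals its joint information up to a term that vanishes when facts far outnumber head parameters. Finally, we study a randomly initialized embedding–head model with binary facts on a bounded-degree graph of small forcing number, such as a tree. Under stated scalings, gradient flow with weight decay takes its average surplus from $-1+o(1)$ bit to $1-o(1)$ bit while the training loss stays near zero.

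## 1 INTRODUCTION

A trained network may hold a fact in one parameter group, copy it into several, or encode it so that only their combination reveals it. Anonymous (2027) measures the last possibility by a *fact-specific information surplus* and certifies lower bounds of order $10^{-4}$ bit for one of three facts in a small transformer. That work leaves open whether surplus reflects anything particular to learning, whether it is related to recall, and what happens when the facts are too numerous to enumerate. We ask how large the surplus of a typical fact can be in a model that recalls its facts, and which kinds of training make it large.

We keep the fixed seed and the Gaussian observation channel, and average over $N$ independent uniform facts. Our first result solves the extremal problem for additive memories. Each parameter can be assigned a share of the recall so that every set of parameters reveals at least a fixed multiple of its share. This gives a sharp ceiling on the average surplus. As the error of an affine readout tends to zero, the ceiling tends to $0.279$ bit for two answers, $0.142$ bit for three, and zero for four or more. It holds for any features, noise level and number of groups.

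We then show that feature learning can exceed the ceiling by the largest possible amount. For transformers with an untied, symmetrically initialized head and answers used only as targets, the surplus between body and head is nonnegative for every fact. When the head is small relative to $N$, the average surplus is essentially at least the information that the noisy model recalls. For a bilinear model on suitable sparse graphs, we prove recall and nearly maximal surplus together, starting from Gaussian initialization. Early in training, either parameter matrix reveals almost every fact. At convergence, neither reveals a typical fact, even to an observer who knows the seed.

## 2 Related work

Linearized training (Jacot et al., 2018; Chizat et al., 2019) and outer-product memories (Bietti et al., 2023; Nichani et al., 2025) are standard tractable models of learning and factual storage. Fan & Mysore (2026) find synergy among Hebbian synapses, using log-normal approximations for continuous patterns. We give exact extremal values for discrete facts under a recall constraint.

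For two groups, surplus is synergy minus redundancy (Williams & Beer, 2010). Clauw et al. (2024) measure a shift from redundancy to synergy during grokking, and Riedl & Rosas (2026) conjecture that this shift is characteristic of grokking. Lyu et al. (2024) prove that weight decay can separate an early kernel phase from a late feature-learning phase. Our transition concerns information in weights about independent facts and makes no claim about generalization.

Bounding the information about one symbol under interference from others is a classical problem, and replacing the interference by Gaussian noise does not give a valid lower bound (Carmon & Shamai, 2014). We start from the integral representation of relative entropy and its second-moment bound in Nishiyama & Sason (2020). A fourth-moment argument then gives the exact constant for $q\ge4$. The shares are ridge leverage scores, applied to parameters instead of examples (Alaoui & Mahoney, 2015).

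Letting messages mask one another is the idea of weakly secure coding (Bhattad & Narayanan, 2005). Label-permutation symmetry of training is well known (e.g., D'Angelo et al., 2026) and has been proposed for concealing labels (Mohan, 2026). Our convergence analysis combines low-rank semidefinite optimization (Burer & Monteiro, 2003; Journée et al., 2010) with positive semidefinite zero forcing (Barioli et al., 2010).

## 3 Problem formulation

**Facts and observations.** The answers $U_1,\dots,U_N$ to $N$ fixed queries are independent and uniform on $\{1,\dots,q\}$, with $q\ge2$. All training randomness is fixed, so the trained state $\theta(U)\in\mathbb R^P$ is a deterministic function of $U$. The observer knows this function and receives

$$Y_j=\theta_j(U)+\sigma_j\zeta_j,\qquad j=1,\dots,P,$$

where the $\zeta_j$ are independent standard Gaussians and the scales $\sigma_j>0$ do not depend on $U$. The *normalized channel* of Anonymous (2027) takes $\sigma_j^2=\rho S_J^2$ on a group $J$, where $S_J^2=\mathbb E\|\theta_J-\mathbb E\theta_J\|^2$ and $\rho>0$. A constant group is uninformative. Information is in nats unless bits are specified.

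**Average surplus.** For disjoint groups $J_1,\dots,J_L$ with union $J$, define

$$\Delta_k=I(U_k;Y_J)-\sum_{g=1}^L I(U_k;Y_{J_g}),\qquad \bar\Delta=\frac1N\sum_k\Delta_k,\qquad \bar I(J)=\frac1N\sum_kI(U_k;Y_J).$$

Always $\bar\Delta\le\ln q$, and for two groups $\bar\Delta\ge-\ln q$.

**Recall.** Write $\mathbf e_a\in\mathbb R^q$ for the one-hot vector of answer $a$. The *affine recall error* is

$$\varepsilon=\min_{\phi_k\ \mathrm{affine}}\ \frac1N\sum_k\frac{\mathbb E\|\phi_k(Y)-\mathbf e_{U_k}\|^2}{1-1/q}\in[0,1].$$

For a linearized model, it is at most the model's own normalized squared error when run with the noisy parameters. For any model, let $\mathrm{CE}$ be its mean cross-entropy on the facts when run with parameters $Y$. Conditional entropy is at most cross-entropy, so

$$\bar I(\{1,\dots,P\})\ge\ln q-\mathrm{CE}.\tag{1}$$

**Additive memories.** A state is *additive* if $\theta(U)=\theta^0+\sum_kv_k(U_k)$ for fixed maps $v_k$ into $\mathbb R^P$. Hebbian storage with fixed embeddings has this form. So does a model that is affine in its parameters and trained on squared loss by gradient descent or SGD. Indeed, every update is affine in the current state and the targets, also with momentum, weight decay or a fixed preconditioner.

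## 4 A CEILING FOR ADDITIVE MEMORIES

Put $\kappa_q=\min\{\ln q,(q-1)/2\}$. Thus $\kappa_2=1/2$, $\kappa_3=1$, and $\kappa_q=\ln q$ for $q\ge4$.

### 4.1 FROM CORRELATION TO INFORMATION

**Lemma 1** (Information in a linear statistic). *Let $\mathcal E$ be an event of probability $1/q$, for a real $q\in(1,3]\cup[4,\infty)$. Let $X=\tau+W$ have finite variance, where $\tau$ is constant on $\mathcal E$, and $W$ is centered and independent of $(\tau,\mathbf 1_{\mathcal E})$. If $q\ge4$, assume also that $\mathbb EW^4\le(q-1)(\mathbb EW^2)^2$. Let $r$ be the squared correlation of $X$ and $\mathbf 1_{\mathcal E}$, taken as zero if $X$ is constant. Then*

$$D_{\mathrm{KL}}(P_{X\mid\mathcal E}\,\|\,P_X)\ge\kappa_q\,r.$$

Appendix A gives the proof. A tail condition is necessary for $q\ge4$. Take $\tau=\mathbf 1_{\mathcal E}$ and let $W$ have a jump of size $-1$ with small probability $\delta$. The divergence then falls below $\ln q$ by order $\delta\ln(1/\delta)$, whereas $1-r=O(\delta)$.

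### 4.2 THE EXACT CEILING

**Theorem 1** (Largest surplus of an additive memory). *Let $\theta$ be additive, with affine recall error $\varepsilon$. There are shares $w_j\ge0$ with $\sum_jw_j=1-\varepsilon$ such that every set $J$ of parameters satisfies*

$$\bar I(J)\ge\kappa_q\sum_{j\in J}w_j.\tag{2}$$

*Consequently, for every partition of the parameters into groups,*

$$\boxed{\ \bar\Delta\le\ln q-(1-\varepsilon)\kappa_q.\ }\tag{3}$$

*For each $q\ge2$ and $\varepsilon_0\in(0,1]$, the supremum of $\bar\Delta$ over all $N$, additive states, noise scales and partitions with $\varepsilon\le\varepsilon_0$ equals $\ln q-(1-\varepsilon_0)\kappa_q$. For $q\ge4$, two groups suffice to approach it.*

*Proof.* Choose simplex vertices $\xi(a)\in\mathbb R^{q-1}$ with $\langle\xi(a),\xi(b)\rangle=q\mathbf 1\{a=b\}-1$. The vector $\xi=(\xi(U_k))_{k\le N}$ has dimension $n=N(q-1)$, mean zero and identity covariance. After centering and whitening, $Y=A\xi+\zeta$ for a fixed matrix $A$ with rows $A_j$. Put $G=A^{\mathsf T}A$ and $G_J=A_J^{\mathsf T}A_J$, where $A_J$ retains the rows in $J$.

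The best affine estimate $\hat\xi$ of $\xi$ from $Y_J$ has covariance $T=G_J(I+G_J)^{-1}$. Taking all coordinates gives $\varepsilon=\operatorname{tr}(I+G)^{-1}/n$. The shares

$$w_j=A_j(I+G)^{-1}A_j^{\mathsf T}/n$$

therefore sum to $1-\varepsilon$. Since $G_J\preceq G$,

$$\operatorname{tr}T\ge\operatorname{tr}\big[G_J(I+G)^{-1}\big]=n\sum_{j\in J}w_j.\tag{4}$$

Fix a fact $k$ and an answer $a$. The statistic $X=\langle\xi(a),\hat\xi_k\rangle$ is the best affine estimate of $q\mathbf 1\{U_k=a\}-1$. Its squared correlation with that variable is

$$r_{ka}=\xi(a)^{\mathsf T}T_{kk}\,\xi(a)/(q-1),$$

where $T_{kk}$ is the $k$th diagonal block. We have $X=\tau(U_k)+W$, where $W$ is a Gaussian plus a sum of centered functions of the other facts.

A centered function $f$ of one fact satisfies $\max f^2\le(q-1)\mathbb Ef^2$, by Cauchy–Schwarz applied to $f(a)=-\sum_{b\ne a}f(b)$. Hence $\mathbb Ef^4\le(q-1)(\mathbb Ef^2)^2$. For $q\ge4$, Gaussians satisfy the same inequality, and independent sums preserve it because the cross terms have coefficient $3\le q-1$. Data processing and Lemma 1 give

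$$I(U_k;Y_J)=\frac1q\sum_aD_{\mathrm{KL}}(P_{Y_J\mid U_k=a}\|P_{Y_J})\ge\frac{\kappa_q}q\sum_ar_{ka}=\kappa_q\frac{\operatorname{tr}T_{kk}}{q-1}.$$

Averaging over $k$ and using (4) proves (2). Summing (2) over the groups proves (3), since the joint information is at most $\ln q$. Appendix B constructs the extremal examples. □

**Why the average is needed.** Store $\sum_k\xi(U_k)$ in one group and $(\xi(U_k))_{k\ge2}$ in another. As the noise vanishes, so does $\varepsilon$. The second group is independent of $U_1$. The first depends only on the answer counts and so carries at most $q\ln(N+1)/N$ nats about $U_1$. Thus $\Delta_1$ can approach $\ln q$ in an additive memory. Positive surplus for a selected fact does not rule out additive storage, whereas a violation of (3) does.

**Unequal answer frequencies.** Suppose instead that the answers are independent with common probabilities $p_a\in(0,1/4]$. Let the state be a fixed matrix times the $N\times q$ one-hot answer matrix, as in regression with a scalar kernel, and partition its rows into groups. Apply the proof to column $a$, using $1/p_a$ in place of $q$ in Lemma 1. This gives

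$$\bar\Delta\le\sum_a\varepsilon_a\,p_a\ln(1/p_a),$$

where $\varepsilon_a$ is the mean affine error for the indicators of answer $a$ from that column, divided by $p_a(1-p_a)$. The ceiling again vanishes with the recall error.

## 5 SURPLUS FROM A SYMMETRIC ANSWER HEAD

Consider any network whose $q$ logits are $Hz(x)$, where the features $z(x)$ do not depend on the head $H$. This includes transformers of any depth with untied heads. Call training *answer-symmetric* if:

1. the initial rows of $H$ are equal, for example zero;
2. the answers enter only as targets of cross-entropy or squared loss;
3. the optimizer commutes with permutations of the rows of $H$.

In exact arithmetic, SGD and AdamW satisfy the third condition with any fixed schedule and data order, with or without momentum, weight decay and gradient clipping.

**Theorem 2** (Surplus under answer-symmetric training). *Take any checkpoint of answer-symmetric training. Let $O$ be a group of $m$ parameters containing the head, observed through the normalized channel. Let $B$ be any group disjoint from $O$, observed at any noise level. Then $I(U_k;Y_B)=0$ and $\Delta_k\ge0$ for every fact, and*

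$$\bar\Delta\ge\bar I(B\cup O)-\frac m{2N}\ln\Big(1+\frac1{\rho m}\Big).\tag{5}$$

*If $B\cup O$ is the whole model, $\bar I(B\cup O)$ may be replaced by $\ln q-\mathrm{CE}$.*

*Proof.* Apply one permutation $\omega$ to all the answers. By induction over updates, the rows of the head and of its optimizer state are permuted by $\omega$, and all other parameters are unchanged. Thus $\theta_B(\omega U)=\theta_B(U)$. Since $\omega U$ has the law of $U$, the conditional law of $Y_B$ given $U_k=a$ does not depend on $a$. Hence $I(U_k;Y_B)=0$ and $\Delta_k=I(U_k;Y_B\mid Y_O)\ge0$.

Independence of the facts and Gaussian maximum entropy give

$$N\bar I(O)\le I(U;Y_O)\le\frac m2\ln\Big(1+\frac{S_O^2}{m\rho S_O^2}\Big).$$

This proves (5), and (1) gives the last statement. □

Suppose that $m\ln(1+1/(\rho m))=o(N)$ and the noisy model has $\mathrm{CE}\to0$. Then the surplus between $O$ and the rest of the model tends to $\ln q$. The body may reveal which queries share an answer, but the names of the answers require the head.

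Theorem 2 does not assert that training succeeds. The next example proves success under squared loss, so the contrast with Theorem 1 is not caused by a change of loss.

**Proposition 1** (Two steps suffice). *Let $T\in\mathbb R^{q\times N}$ have the centered one-hot answers as columns. Train $H\in\mathbb R^{q\times d}$ and $E\in\mathbb R^{d\times N}$ on $\frac12\|HE-T\|_F^2$, from $H^0=0$ and a standard Gaussian $E^0$. Take two gradient steps, with rate $\eta$ for $H$ and rate $q/(2dN\eta^2)$ for $E$. Observe both through the normalized channel with $\rho=N^{-2}$. If $q$ is fixed, $d\to\infty$, $d\ln N=o(N)$ and $\eta=\eta_N>0$ is sufficiently small, then the noisy model's mean squared error tends to zero and $\bar\Delta\to\ln q$, in probability over $E^0$.*

The proof is in Appendix C.

## 6 FROM REDUNDANCY TO SURPLUS UNDER WEIGHT DECAY

We now remove the symmetric initialization and allow both groups to be large.

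**Model.** Let $\mathcal G$ be a bipartite graph on subjects and attributes, with $N$ edges, no isolated vertices and maximum degree $D$. Each edge $k=\{s,o\}$ carries a fact $U_k\in\{\pm1\}$. Each vertex has a vector $z_v\in\mathbb R^d$, and these vectors are the rows of $Z$. The subject rows form the embedding group $E$, and the attribute rows form the head group $H$. The logit of fact $k$ is $f_k=\langle z_s,z_o\rangle$. Training is gradient flow on

$$\mathcal L_U(Z)=\sum_k\ell(U_kf_k)+\frac\lambda2\|Z\|_F^2,\qquad \ell(x)=\ln(1+e^{-x}),\qquad 0<\lambda<1.$$

Put $\Lambda=\ln(e/\lambda)$. All coordinates are observed with the same noise scale $\sigma$.

**Forcing number.** Color some vertices. If a colored vertex has exactly one neighbor in some connected component of the uncolored subgraph, that neighbor may be colored. The *positive semidefinite forcing number* $\nu$ is the least number of initial vertices from which the whole graph can be colored. Trees have $\nu=1$, and a rectangular grid with $b$ rows has $\nu\le b$ (Barioli et al., 2010). The band graph joining subject $i$ to attribute $j$ when $|i-j|\le b$ has $\nu\le2b$: start with the first $b$ vertices on each side.

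**Theorem 3** (Transition from $-1$ bit to $+1$ bit). *Assume $d\ge\nu+2$.*

*(a) For Lebesgue-almost every initialization, the flow converges for every $U$. At the limit,*

$$\max\{\bar I(E),\bar I(H)\}\le\frac{D\nu d}{2N}\ln\Big(1+\frac{2N\Lambda}{\sigma^2}\Big),\qquad \mathrm{CE}\le\lambda\Lambda+\sigma\sqrt{2D\Lambda+d\sigma^2}.\tag{6}$$

*(b) Let the initial entries be independent $\mathcal N(0,\gamma^2)$, and put $\beta=\gamma^2d$ and $t_N=\beta^{-3/4}$. Let $N\to\infty$ with $D$ bounded and*

$$\beta\to\infty,\quad\gamma^2\sqrt{d\ln N}\to0,\quad\lambda\beta\to0,\quad\sigma^2(\Lambda+\sqrt d)\to0,\quad\nu d\ln(N/\sigma)=o(N).\tag{7}$$

*With probability tending to one over the initialization,*

$$\boxed{\ \bar\Delta(t_N)=-\ln2+o(1),\qquad\bar\Delta(\infty)=\ln2-o(1).\ }$$

*At both times $\mathrm{CE}=o(1)$. The noiseless mean logistic loss is $o(1)$ uniformly over all $U$ and all $t\ge t_N$.*

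The conditions can be met whenever $D$ is bounded and $\nu=o(\sqrt{N/\ln N})$. Take $d=\max\{\nu+2,\lceil\ln^2N\rceil\}$, $\gamma^2=d^{-7/8}$ and $\lambda=\sigma=1/d$. Part (a) also applies to long band graphs at width $2b+2$, where the model stores about one fact per two parameters.

**Why the two phases differ.** At first, each vector moves toward or away from the initial vectors of its neighbors. An observer who knows those vectors can read the signs from either group. At convergence, the seed enters only through at most $\nu d$ coefficients. Flipping all facts at any set of attributes changes the embeddings only through those coefficients. There are at least $N/D$ such independent signs, far more than the noisy coefficients can convey. Appendix D gives the proof.

## 7 Discussion and Conclusion

For additive memories, affine recall fixes the largest possible average surplus. With at least four answers, accurate recall forces the separate groups to account for nearly all the information about individual facts. Learned features can reverse this completely. In the setting of Theorem 3, the reversal occurs during a part of training in which the loss is already negligible.

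The results have distinct scopes. Theorem 1 does not cover cross-entropy or Adam training of a linearized model, since those states need not be additive. For $q\le3$, its extremal examples use many groups, and we do not determine the two-group supremum. Theorem 2 requires equal initial head rows, which the experiment of Anonymous (2027) does not have. Theorem 3 concerns a bilinear model on graphs of small forcing number and gives no rate of convergence. Whether a deep transformer with a randomly initialized head undergoes the same transition remains open.

## A Proof of the correlation inequality

### A.1 An integral representation

Assume $r>0$ and put $p=1/q$. After an affine change of $X$, we have $\tau=1$ on $\mathcal E$ and $\mathbb E[\tau\mid\mathcal E^c]=0$. Write $u=\operatorname{Var}(\tau\mid\mathcal E^c)$ and $v=\mathbb EW^2$.

Let $p_1,p_0$ be the densities of $X$ on $\mathcal E$ and $\mathcal E^c$ with respect to a common measure, with expectations $\mathbb E_1,\mathbb E_0$. Put

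$$p_\pi=\pi p_1+(1-\pi)p_0,\qquad M(\pi)=\int\frac{p_0p_1}{p_\pi}.$$

The derivative of $D_{\mathrm{KL}}(p_1\|p_\pi)$ in $\pi$ is $-(1-M(\pi))/\pi$, and this divergence tends to zero as $\pi\to1$. The divergence in Lemma 1 is therefore

$$\mathcal D=\int_p^1\frac{1-M(\pi)}\pi\,d\pi.\tag{8}$$

Pointwise minimization shows that every function $h$ of $X$ satisfies

$$M(\pi)\le\frac{\mathbb E_0h^2}\pi+\frac{\mathbb E_1(1-h)^2}{1-\pi}.\tag{9}$$

The right side is the squared error of $h$ as an estimate of $\mathbf 1_{\mathcal E}$ under prior $\pi$, divided by $\pi(1-\pi)$. The best affine $h$ gives

$$1-M(\pi)\ge\frac{\pi(1-\pi)}{V(\pi)},\qquad V(\pi)=\pi(1-\pi)+v+(1-\pi)u.\tag{10}$$

In particular $M\le1$. Also $r=p(1-p)/V(p)$.

### A.2 The case $q\le3$

Put $c=1-p\le2/3$. Under the probability density $2(1-\pi)/c^2$ on $[p,1]$, the mean of $V$ is

$$2c/3-c^2/2+v+2cu/3\le c(1-c)+v+cu=V(p).$$

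By (8), (10) and Jensen's inequality, $\mathcal D\ge c^2/(2V(p))=(q-1)r/2$.

### A.3 The case $q\ge4$

The lower bound in (10) is nondecreasing on $[p,1/4]$. That interval therefore contributes at least $r\ln(q/4)$ to (8). Put

$$y=v\sqrt{(q-1)/3}\ge v,\qquad x=4u+16y/3.$$

Then $\mathbb EW^4\le3y^2$. Since $q^2/(q-1)^{3/2}$ increases for $q\ge4$,

$$1/r=1+qu+vq^2/(q-1)\ge1+x.$$

It remains to prove

$$Q:=\int_{1/4}^1\frac{1-M(\pi)}\pi\,d\pi\ge\frac{\ln4}{1+x}.\tag{11}$$

**Large interference: $4u+y\ge1/7$.** Set $s=1-\pi$ and $g(s)=1-2s+2s^2$. By (10) and Cauchy–Schwarz,

$$Q\ge\int_0^{3/4}\frac{s\,ds}{s(1-s)+y+su}\ge\frac{\big(\int sg\big)^2}{\int sg^2\,[s(1-s)+y+su]}.$$

Integrating the polynomials over $[0,3/4]$ gives

$$\int sg=\frac{81}{512},\qquad\int s^2(1-s)g^2<0.01882,\qquad\int sg^2<0.09053,\qquad\int s^2g^2<0.04288.$$

Thus $1/Q\le0.752+3.62y+1.72u$. On the other hand, $(1+x)/\ln4\ge0.721+3.84y+2.88u$. The second bound exceeds the first by at least $0.22(y+4u)-0.031>0$, which proves (11).

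**Small interference: $4u+y\le1/7$.** Let $v_\pm=\mathbb EW_\pm^2$ be the second moments of the positive and negative parts of $W$, so $v_++v_-=v$. Let $h$ be $X$ clipped to $[0,1]$. Since $(W+\tau)_+^2\le(W_++\tau)^2$,

$$\mathbb E_0h^2\le u+v_+,\qquad\mathbb E_1(1-h)^2\le v_-.$$

By (9),

$$\int_{1/4}^{9/10}\frac M\pi\,d\pi\le\frac{26}9(u+v_+)+v_-\ln27.$$

For $\pi\ge9/10$, use $\tilde h=1-(1-h)^2\le2h$. It satisfies $\mathbb E_0\tilde h^2\le4(u+v_+)$ and $\mathbb E_1(1-\tilde h)^2\le\mathbb EW^4\le3y^2$. Combining (9) with $M\le1$ gives

$$\int_{9/10}^1\frac M\pi\,d\pi\le\frac49(u+v_+)+\frac{10}9\int_0^{1/10}\min\{1,3y^2/s\}\,ds.$$

The last term is zero if $y=0$. Otherwise, since $3y^2<1/10$, it equals $\frac{10}3y^2\big(1-\ln(30y^2)\big)$. The maximum of $y(1-\ln(30y^2))$ is $2/\sqrt{30e}$, so this term is at most $3y/4$. Using $\ln27<10/3$, we obtain

$$\ln4-Q=\int_{1/4}^1\frac M\pi\,d\pi\le\frac{10}3u+\frac{49}{12}y.$$

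We need this affine function of $(u,y)$ to be at most the concave function $(\ln4)\,x/(1+x)$. It suffices to check the vertices of the triangle $u,y\ge0$, $4u+y\le1/7$:

- At $(0,0)$, both vanish.
- At $(1/28,0)$, we have $5/42<(\ln4)/8$.
- At $(0,1/7)$, we have $7/12<(16/37)\ln4$.

This proves (11), and hence $\mathcal D\ge r\ln q$. □

## B Sharpness of the ceiling

**Accurate recall.** For $q\ge4$, store every $\xi(U_k)$ in a single group and let the noise vanish. Then $\varepsilon\to0$ and $\bar\Delta=0=\ln q-\kappa_q$.

For $q\le3$, take an $N\times N$ Hadamard matrix $(h_{gk})$, with $N$ a power of two. Use the $N$ groups

$$Y_g=N^{-1/2}\sum_kh_{gk}\,\xi(U_k)+\sigma\zeta_g\in\mathbb R^{q-1}.$$

Jointly, these are an orthogonal transform of $(\xi(U_k)+\sigma\zeta_k')_k$ with independent standard Gaussian $\zeta'_k$. Hence $\varepsilon=\sigma^2/(1+\sigma^2)$, and the joint information per fact tends to $\ln q$ as $\sigma\to0$, uniformly in $N$.

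Fix $\sigma$. Let $W$ be $Y_g$ without its $k$th term, let $e^{-\varphi}$ be its density, and put $\delta_a=h_{gk}\xi(a)/\sqrt N$. Then $I(U_k;Y_g)$ is at most the average over $a$ of

$$D_{\mathrm{KL}}(P_{W+\delta_a}\|P_W)=\int_0^1(1-s)\,\delta_a^{\mathsf T}\,\mathbb E\nabla^2\varphi(W+s\delta_a)\,\delta_a\,ds.$$

Here we used Taylor's formula and $\mathbb E\nabla\varphi(W)=0$. Gaussian convolution gives $\nabla^2\varphi\preceq\sigma^{-2}I$.

Along any sequence $(N,g,k)$ with $N\to\infty$, the central limit theorem applies to the noiseless part of $W$. After Gaussian convolution, the density and its first two derivatives converge uniformly to those of $\mathcal N(0,(1+\sigma^2)I)$. Thus $\nabla^2\varphi\to I/(1+\sigma^2)$ locally uniformly. Tightness and the upper bound on the Hessian give

$$N\,I(U_k;Y_g)\le(q-1)/2+o(1),$$

uniformly in $g$ and $k$. The separate informations therefore sum to at most $(q-1)/2+o(1)$. Letting $N\to\infty$ and then $\sigma\to0$ approaches surplus $\ln q-\kappa_q$ with vanishing error.

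**No recall requirement.** We use the collision argument of leftover hashing (Impagliazzo et al., 1989). Put $M=\lceil q^{2N/3}\rceil$. Take two scalar groups $\theta_g=\sum_kc_{gk}(U_k)$, with all $c_{gk}(a)$ independent and uniform on $\{0,\dots,M-1\}$. Two distinct assignments collide in group $g$ with probability at most $1/M$, independently for the two groups. The pair therefore determines $U$ except with probability at most $q^N/M^2\to0$.

Let $K$ be a set of $\lfloor N/4\rfloor$ facts. Given $U_K$, the expected collision probability of $\theta_g$ is at most $q^{-3N/4}+1/M\le2/M$ for large $N$. By Jensen's inequality, its expected conditional entropy is at least $\ln(M/2)$. Its unconditional entropy is at most $\ln(NM)$. Hence

$$\mathbb E_c\sum_{k\in K}I(U_k;\theta_g)\le\mathbb E_cI(U_K;\theta_g)\le\ln(2N).$$

By exchangeability, each group has expected average information $O(\ln N/N)$. Some choice of $c$ thus has noiseless surplus $\ln q-o(1)$. For that finite source, sufficiently small noise changes the surplus arbitrarily little.

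**Intermediate errors.** Store a fraction $\alpha<\varepsilon_0$ of the facts by hashing and the rest by the accurate construction, on disjoint coordinates. Errors and surpluses combine as weighted averages. The error is eventually at most $\varepsilon_0$, and the surplus approaches at least $\ln q-(1-\alpha)\kappa_q$. Now let $\alpha\uparrow\varepsilon_0$. For $q\ge4$, merge the accurate block into either hash group. The blocks are independent, so this leaves the surplus unchanged and uses two groups. □

## C Proof of the two-step example

Put $G=T(E^0)^{\mathsf T}$ and $\mu=q/(2dN)$. The first step gives $H=\eta G$ and leaves $E$ unchanged. After the second step,

$$H/\eta=2G+O(\eta),\qquad\eta E=\mu G^{\mathsf T}T+O(\eta).$$

The normalized channel rescales with each group. For fixed $N$, the noisy error therefore converges as $\eta\to0$ to that of the pair $(H,E)=(2G,\mu G^{\mathsf T}T)$. It suffices to analyze this pair.

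Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/q$. Given $T$, the $d$ columns of $G$ are independent Gaussians with covariance $TT^{\mathsf T}$. Also $(q/N)TT^{\mathsf T}\to\Pi$ by the law of large numbers. Thus $2\mu GG^{\mathsf T}\to\Pi$ in mean square. Since $\Pi T=T$, the noiseless error per fact tends to zero.

We have $\mathbb E\|G\|_F^2\le dN$ and $\|T\|_F^2\le N$. Therefore

$$C:=\mathbb E_U\|H\|_F^2\ \mathbb E_U\|E\|_F^2=O(N)$$

in probability over $E^0$. Observation noise adds at most $(q\rho/N+\rho+qd\rho^2)\,C\to0$ to the error per fact. Taking the largest output recovers all but a vanishing fraction of the facts. By Fano's inequality, the average joint information tends to $\ln q$. Theorem 2 with $m=qd$ completes the proof. □

## D Proof of the transition

Define a symmetric matrix $K=K(Z,U)$ indexed by vertices. Its diagonal entries are $\lambda$, its entries on edges $k=\{s,o\}$ are $K_{so}=U_k\ell'(U_kf_k)$, and its other entries are zero. Then $\nabla\mathcal L_U=KZ$, and $0<|K_{so}|<1$ on every edge.

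We use three published results.

1. A bounded gradient-flow trajectory of a real-analytic function converges to a critical point (Łojasiewicz's theorem; see Absil et al., 2005).
2. Let a $C^1$ map have an everywhere invertible derivative. The initial points whose iterates converge to a fixed point where the derivative has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).
3. A positive semidefinite matrix whose nonzero off-diagonal entries are exactly the edges of $\mathcal G$ has nullity at most $\nu$ (Barioli et al., 2010, Theorem 3.5).

The objective is analytic and coercive. Apply the first result to the flow and the second to its time-one map. For almost every initialization and all $2^N$ assignments, the flow converges to a point $Z$ with $KZ=0$ and $\nabla^2\mathcal L_U\succeq0$. We fix such an initialization in D.1–D.3.

### D.1 The limit has low rank

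Start from a forcing set of size $\nu$, and let $V$ be the span of its vectors $z_v$. We show that every subsequently colored vertex has its vector in $V$.

Suppose this holds so far, and a colored vertex $u$ has a unique neighbor $w$ in an uncolored component $C$. Let $\Omega$ be a skew-symmetric matrix vanishing on $V$. Replace $z_v$ by $e^{t\Omega}z_v$ for all $v\in C$. This preserves every logit and norm, because all neighbors of $C$ outside $C$ have their vectors in $V$. Hence $\mathcal L_U$ and $K$ are constant along this path.

At a critical point, the velocity $\dot Z$ of the path therefore satisfies $\langle\dot Z,\nabla^2\mathcal L_U\dot Z\rangle=0$. The Hessian is positive semidefinite, so

$$0=\nabla^2\mathcal L_U\,\dot Z=K\dot Z.$$

Row $u$ of this identity is $K_{uw}\Omega z_w=0$. Since $K_{uw}\ne0$, $\Omega$ is arbitrary and $\dim V^\perp\ge2$, we obtain $z_w\in V$. Thus $\operatorname{rank}Z\le\nu$.

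### D.2 The limit is optimal and recalls the facts

Consider the convex function

$$\Psi_U(X)=\sum_{k=\{s,o\}}\ell(U_kX_{so})+\frac\lambda2\operatorname{tr}X.$$

We have $\mathcal L_U(Z)=\Psi_U(ZZ^{\mathsf T})$, and the gradient of $\Psi_U$ at $ZZ^{\mathsf T}$ is $K/2$. Choose a unit vector $b$ orthogonal to all rows of $Z$. For every $x$,

$$\mathcal L_U(Z+txb^{\mathsf T})=\mathcal L_U(Z)+\tfrac12t^2x^{\mathsf T}Kx+O(t^4).$$

Hence $K\succeq0$. Together with $KZ=0$, this shows that $ZZ^{\mathsf T}$ minimizes $\Psi_U$ over the positive semidefinite cone. Since $\ell$ is strictly convex, all minimizers have the same edge entries. The limiting matrix $K=K(U)$ is therefore determined by the facts alone. Its kernel has dimension at most $\nu$ and contains every column of $Z$.

Compare with

$$X=\ln(1/\lambda)\sum_{k=\{s,o\}}(\mathbf e_s+U_k\mathbf e_o)(\mathbf e_s+U_k\mathbf e_o)^{\mathsf T}.$$

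Every margin is $\ln(1/\lambda)$, and the trace is $2N\ln(1/\lambda)$. Thus $\mathcal L_U(Z)\le N\lambda\Lambda$. The mean logistic loss is at most $\lambda\Lambda$, and $\|Z\|_F^2\le2N\Lambda$.

Noise changes $f_k$ by a variable with second moment

$$\sigma^2(\|z_s\|^2+\|z_o\|^2)+d\sigma^4.\tag{12}$$

The average of (12) over edges is at most $2D\Lambda\sigma^2+d\sigma^4$. Since $\ell$ is 1-Lipschitz, the bound on $\mathrm{CE}$ in (6) follows.

### D.3 Neither group reveals a typical fact

Choose one edge at each attribute $o$, and call its fact $\chi_o$. Write $U_k=\chi_o\bar U_k$ for every edge $k$ at $o$. The signs $\chi_o$ are independent, uniform and independent of $\bar U$.

Let $R_\chi$ be diagonal, with entries $1$ on subjects and $\chi_o$ on attributes. We have $\Psi_U(R_\chi XR_\chi)=\Psi_{\bar U}(X)$, so

$$K(U)=R_\chi K(\bar U)R_\chi.$$

The restriction of $\ker K(U)$ to the subject coordinates therefore depends only on $\bar U$. Given $\bar U$, the matrix $E$ lies in a fixed linear space of dimension at most $\nu d$ and has squared norm at most $2N\Lambda$. Noise orthogonal to this space carries no information. Gaussian maximum entropy gives

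$$I(\chi;Y_E\mid\bar U)\le\frac{\nu d}2\ln\Big(1+\frac{2N\Lambda}{\sigma^2}\Big).$$

For an edge $k$ at $o$, the fact $U_k$ is independent of $\bar U$. Hence

$$I(U_k;Y_E)\le I(U_k;Y_E\mid\bar U)=I(\chi_o;Y_E\mid\bar U).$$

Each attribute has at most $D$ edges, and the signs are independent given $\bar U$. Summing gives $N\bar I(E)\le D\,I(\chi;Y_E\mid\bar U)$. Exchanging subjects and attributes proves the same bound for $H$. This completes part (a).

Under (7), all the bounds in (6) tend to zero. By (1), $\bar\Delta(\infty)=\ln2-o(1)$.

### D.4 Both groups reveal the facts early in training

Put $\delta=\gamma^2\sqrt{d\ln N}=o(1)$. Condition (7) implies $d/\ln N\to\infty$. Bernstein's inequality and a union bound show that, with probability tending to one, every entry of $Z^0(Z^0)^{\mathsf T}-\beta I$ is $O(\delta)$. We work on this event. All estimates below are uniform in $U$, in the edge, and in $0\le t\le t_N$.

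Write $Z(t)=F(t)Z^0$, where $\dot F=-K(t)F$ and $F(0)=I$. The absolute row sums of $K(t)$ are at most $D+1$. With $\Phi(t)=-\int_0^tK$, it follows that $F=I+\Phi+O(t^2)$ in the maximum row-sum norm. Since $\Phi$ is symmetric and $\beta t_N^2\to0$, we have entrywise

$$Z(t)(Z^0)^{\mathsf T}=\beta I+\beta\Phi+o(1),\qquad Z(t)Z(t)^{\mathsf T}=\beta I+2\beta\Phi+o(1).$$

For $k=\{s,o\}$, put $a_k=\beta U_k\Phi_{so}$. Then $\|z_v(t)\|^2=O(\beta)$ and

$$U_kf_k=2a_k+o(1),\qquad U_k\langle z_s(t),z_o^0\rangle=a_k+o(1),\qquad U_k\langle z_o(t),z_s^0\rangle=a_k+o(1).$$

For large $N$,

$$\dot a_k=\frac\beta{1+e^{U_kf_k}}\ge\frac\beta{1+e^{2a_k+1}}.$$

Integration gives $a_k+\frac12e^{2a_k+1}\ge\beta t$. Since $\beta t_N\to\infty$, all $a_k(t_N)$ tend to infinity.

An observer of $Y_E$ can compute the inner product of its row $s$ with the known vector $z_o^0$. The noise in this statistic has variance $O(\sigma^2\beta)$. This tends to zero because $\beta=o(\sqrt d)$ and $\sigma^2\sqrt d\to0$. The sign of the statistic therefore recovers $U_k$ with probability tending to one. The same argument applies to $Y_H$. By Fano's inequality, both separate informations and the joint information tend to $\ln2$, so $\bar\Delta(t_N)=-\ln2+o(1)$.

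The margins diverge and (12) tends to zero, so $\mathrm{CE}=o(1)$ at $t_N$. Finally,

$$\mathcal L_U(Z(t_N))=o(N)+O(\lambda\beta N)=o(N).$$

The objective decreases along the flow, so the mean logistic loss is $o(1)$ at every later time. □
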